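# When the Neyman-type covariance estimator cannot be sharpened in randomized block $2^K$ factorial experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization-based inference in randomized block $2^K$ factorial experiments relies on a conservative Neyman-type covariance estimator. With two arms, this estimator can be sharpened using the marginal outcome distributions. We study how much of that gain remains with several factors.

Suppose each potential outcome is the sum of a block-by-treatment mean, a unit effect and an error. Errors are independent across units and arbitrarily dependent across arms, and the normal quantile plots of a unit's errors have slopes within a factor $\kappa$ of each other. For any $d$ factorial effects we characterize two critical values of $\kappa$. Up to the first, no conservative covariance estimator asymptotically improves on the Neyman-type estimator in any direction. Up to the second, no valid confidence region with a fixed limiting shape around the usual estimator has smaller volume than the Wald region. Above each value we construct an improvement.

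The second value lies between $2^K/d-1$ and $5\cdot2^K/d-1$. For the $K$ main effects it equals $2^K/K-1$ if and only if a Hadamard matrix of order $K$ exists, and the first value is larger by a factor of order $\sqrt K$. The main tool is a coupling theorem that reduces this nonparametric class of distributions to normal ones. We also treat bounded errors with a density floor.

## 1. Introduction

A factorial experiment assigns each unit to one of $Q=2^K$ treatment combinations, often separately within blocks. The randomization covariance of the usual effect estimator contains the covariance of the unit-level effects, which is never observed (Dasgupta, Pillai and Rubin, 2015). The Neyman-type estimator omits this term. Liu, Ren and Yang (2021) proved a joint central limit theorem that justifies the resulting Wald regions for any number and size of blocks. Their Remark 1 proposes extending the less conservative two-arm estimator of Aronow, Green and Lee (2014) to this setting.

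Several extensions now exist. Yu, Zhu and Liu (2025) and Mikhaeil and Green (2024) handle stratification and regression adjustment with two arms. Lu (2019) gives the sharp bound for one factorial effect with binary outcomes. Gao, Ge and Qian (2024) express the sharp bound for one contrast as a multi-marginal transport problem and estimate its value.

For general marginals, this formulation does not tell us when the correction is nonzero. The correction vanishes when the marginals admit a coupling under which the contrast is constant, a property called joint mixability. The known sufficient conditions, surveyed by Wang (2015), concern one linear constraint and special distributions, such as elliptical laws, monotone densities, or identical densities bounded below. A joint confidence region involves many constraints at once.

Our first contribution is a coupling theorem for distributions whose normal quantile plots have slopes in prescribed intervals. A closed convex constraint on the covariance matrix can be met for all such marginals as soon as it can be met for the normal ones. We then solve the normal problem for $d$ factorial effects, exactly for a class of families that we characterize and up to a constant factor in general. The coherence criterion of Saunderson et al. (2012) covers normal marginals whose standard deviations have ratio below $(Q/d-1)^{1/2}$. We reach the ratio $Q/d-1$, without normality.

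Our second contribution is a set of lower bounds for inference, with matching constructions. They hold for large and small blocks and unequal propensity scores. They also separate two questions: there are populations for which no covariance estimator improves on the Neyman-type estimator, although the Wald region can be shrunk.

Section 2 gives the framework. Section 3 states the coupling results, and Section 4 the bounds for inference. Section 5 contains examples and Section 6 a discussion. All proofs are in the Supplementary Material below.

## 2. Framework and notation

### 2.1 Potential outcomes and factorial effects

There are $n$ units in $M$ blocks. Block $m$ has $n_{[m]}$ units, of which $n_{[m]q}$ are assigned completely at random to arm $q$, independently across blocks. Put $\pi_{[m]}=n_{[m]}/n$ and $e_{[m]q}=n_{[m]q}/n_{[m]}$. Unit $i$ has potential outcomes $Y_i=(Y_i(1),\dots,Y_i(Q))^{\mathsf T}$. We observe its arm $Z_i$ and the outcome $Y_i(Z_i)$.

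Arm $q$ has factor levels $x_q\in\{-1,1\}^K$. For $f\subseteq\{1,\dots,K\}$, let $g_f\in\mathbb R^Q$ have entries $\prod_{k\in f}x_{qk}$. These vectors are orthogonal and $g_\emptyset=\mathbf 1$. The entrywise product of $g_f$ and $g_{f'}$ is $g_{f\triangle f'}$, where $\triangle$ is symmetric difference.

Fix a family $\mathcal F$ of $d\ge1$ nonempty subsets, and let $G$ be the $d\times Q$ matrix with rows $g_f^{\mathsf T}$, $f\in\mathcal F$. The unit-level effects are $\tau_i=(2/Q)GY_i$, and the estimand is $\tau=n^{-1}\sum_i\tau_i$.

### 2.2 Notation

Let $\bar Y_{[m]}$ and $S_{[m]}$ be the mean and covariance matrix of the $Y_i$ in block $m$, the latter with divisor $n_{[m]}-1$. Let $\hat Y_{[m]}$ be the vector of observed arm means, and $s^2_{[m]q}$ the observed sample variances. Define
$$\bar S=\sum_m\pi_{[m]}S_{[m]},\qquad \bar s_q^2=\sum_m\pi_{[m]}s^2_{[m]q}.$$
We write $A\succeq B$ when $A-B$ is positive semidefinite, and $t_+=\max(t,0)$.

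### 2.3 The Neyman-type estimator and its competitors

The blocked difference-in-means estimator is $\hat\tau=(2/Q)G\sum_m\pi_{[m]}\hat Y_{[m]}$. By Proposition 1 of Liu, Ren and Yang (2021), it is unbiased and $n\operatorname{cov}(\hat\tau)=V_n-D_n$, where
$$V_n=\frac4{Q^2}\,G\operatorname{diag}\Big(\sum_m\frac{\pi_{[m]}S_{[m]qq}}{e_{[m]q}}\Big)G^{\mathsf T},\qquad D_n=\frac4{Q^2}\,G\bar SG^{\mathsf T}.$$
The Neyman-type estimator $\hat V_n$ replaces $S_{[m]qq}$ by $s^2_{[m]q}$ in $V_n$. For $0<\alpha<1$, the Wald region is
$$\{\mu:\ n(\hat\tau-\mu)^{\mathsf T}\hat V_n^{-1}(\hat\tau-\mu)\le\chi^2_d(1-\alpha)\}.$$

**Condition 1.** $K$ is fixed and all $n_{[m]q}\ge2$. There are constants $e^\infty_{[m]q}$, independent of $n$ and uniformly bounded away from 0 and 1, with $\max_{m,q}|e_{[m]q}-e^\infty_{[m]q}|\to0$.

Call a sequence of finite populations *regular* if
$$L_n=n^{-1}\sum_m\sum_{i\in[m]}\|Y_i-\bar Y_{[m]}\|_2^4$$
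is bounded. We use this average in place of a uniform bound on the block variances, because normal errors in many small blocks violate the uniform bound. The results of Liu, Ren and Yang carry over as follows.

**Proposition 1.** Under Condition 1, along every regular sequence, $\hat V_n-V_n\to0$ and $\bar s_q^2-\bar S_{qq}\to0$ in probability. Along any subsequence on which $V_n-D_n\to\tilde V$, we have $\sqrt n(\hat\tau-\tau)\to N(0,\tilde V)$ in distribution.

A competing procedure may be any measurable function of the design, the observed data and any fixed covariates.

- An estimator $\hat H_n$ is *conservative* if $P(\hat H_n\succeq V_n-D_n-\delta I)\to1$ for every $\delta>0$, along every regular sequence.
- A region $\hat{\mathcal C}_n$ is *valid* if $\liminf P(\tau\in\hat{\mathcal C}_n)\ge1-\alpha$ along every regular sequence with $\liminf\lambda_{\min}(V_n)>0$.

By Proposition 1, $\hat V_n$ is conservative and the Wald region is valid.

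## 3. Couplings with constant factorial effects

### 3.1 Reduction to normal marginals

For $0<a\le b$, let $\mathcal L(a,b)$ be the set of laws of $T(\xi)$, where $\xi$ is standard normal and
$$a\le\frac{T(x)-T(y)}{x-y}\le b\qquad(x\ne y).$$
The graph of $T$ is the normal quantile plot of the law. For $a<b$ the class contains skewed and multimodal laws. By Caffarelli (2000), it contains every density $e^{-\psi}$ with $b^{-2}\le\psi''\le a^{-2}$.

**Theorem 1.** Let $\mathcal S$ be a closed convex set of positive semidefinite $Q\times Q$ matrices, and let $0<a_q\le b_q$. The following are equivalent.

1. Every vertex of $\prod_q[a_q^2,b_q^2]$ is the diagonal of a matrix in $\mathcal S$.
2. Any laws $\mu_q\in\mathcal L(a_q,b_q)$, $q=1,\dots,Q$, have a coupling whose covariance matrix lies in $\mathcal S$.

Theorem 1 does not use the factorial structure. For example, it shows that the $\mu_q$ are jointly mixable whenever $b_q\le\sum_{j\ne q}a_j$ for every $q$. For normal laws this is the known polygon criterion (Wang, Peng and Yang, 2013).

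The proof represents each marginal by the martingale of Bass (1983) and reselects the correlations between the martingales at each step. Selecting step covariances by a semidefinite program is an idea from discrepancy theory (Bansal, 2010). Martingale embeddings have also been used to construct Gaussian couplings (Eldan, Mikulincer and Zhai, 2020), and a related device writes Lipschitz images of Gaussians as sums of Gaussians (Song, 2026).

### 3.2 Two critical ratios

For a nonzero matrix $C$ with $C\mathbf 1=0$, define the closed convex cone
$$\mathcal K(C)=\{(\Sigma_{11},\dots,\Sigma_{QQ}):\ \Sigma\succeq0,\ C\Sigma=0\}.$$
It contains $\mathbf 1$. Let $\kappa(C)$ be the largest $\kappa\ge1$ with $[1,\kappa^2]^Q\subseteq\mathcal K(C)$. By Theorem 1, this is also the largest $\kappa$ for which any $Q$ laws in $\mathcal L(a,\kappa a)$ can be coupled so that $CY$ is constant. Put
$$\kappa_{\rm cov}=\inf_{c\ne0}\kappa(c^{\mathsf T}G),\qquad\kappa_{\rm reg}=\kappa(G).$$
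The first ratio allows a different coupling for each contrast. The second requires one coupling for all contrasts, so $\kappa_{\rm reg}\le\kappa_{\rm cov}$.

**Theorem 2.** For every family $\mathcal F$ of $d$ effects, the following hold.

(a) $\kappa_{\rm cov}=\min_{c\ne0}\|G^{\mathsf T}c\|_1/\|G^{\mathsf T}c\|_\infty-1$.

(b) $Q/d-1\le\kappa_{\rm reg}\le5Q/d-1$. The lower bound is an equality if and only if $G$ has $d$ mutually orthogonal columns.

(c) $\kappa_{\rm reg}>1$ if and only if every subset of $\{1,\dots,K\}$ equals $f\triangle f'$ for some $f,f'\notin\mathcal F$, the empty set being allowed.

**Corollary 1.** (a) For a single effect, both ratios equal $2^K-1$.

(b) For the $K$ main effects,
$$\kappa_{\rm cov}=2\binom{K-1}{\lfloor(K-1)/2\rfloor}-1.$$
Moreover, $\kappa_{\rm reg}=2^K/K-1$ if and only if a Hadamard matrix of order $K$ exists. As $K\to\infty$, $\kappa_{\rm cov}\sim2^K\sqrt{2/(\pi K)}$ and $\kappa_{\rm reg}\sim2^K/K$.

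(c) For all effects involving at most $r$ factors, $1\le r\le K$, we have $\kappa_{\rm reg}>1$ if and only if $3r\le2(K-1)$.

## 4. Lower bounds for inference

Procedures must be conservative or valid over all regular finite populations. We evaluate them on populations generated as follows.

**Condition 2.** For $i\in[m]$,
$$Y_i(q)=\theta_{[m]}(q)+\eta_i+\varepsilon_i(q).$$
The $\theta_{[m]}(q)$ and $\eta_i$ are constants. The $\varepsilon_i$ are independent mean-zero random vectors, independent of the assignment. The average $n^{-1}\sum_i\{\eta_i^4+\sum_qE\varepsilon_i(q)^4\}$ is bounded.

**Condition 3.** For each $i$ there is $a_i>0$ such that the law of every $\varepsilon_i(q)$ belongs to $\mathcal L(a_i,\kappa a_i)$.

The dependence among the errors of one unit is unrestricted, so the true effects may be very heterogeneous. The error laws may differ between units and between arms. We write $\mathbb P$ for probability over both the population and the assignment. An event with $\mathbb P$-probability tending to one has randomization probability tending to one, outside a set of populations of vanishing probability.

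### 4.1 Covariance estimators

**Theorem 3.** Assume Condition 1.

(a) Suppose Conditions 2 and 3 hold with $\kappa\le\kappa_{\rm cov}$. Then every conservative estimator satisfies, for all $c\in\mathbb R^d$ and $\delta>0$,
$$\mathbb P(c^{\mathsf T}\hat H_nc\ge c^{\mathsf T}\hat V_nc-\delta)\to1.$$

(b) Suppose $\kappa>\kappa_{\rm cov}$. Then there are a conservative estimator, normal errors satisfying Conditions 2 and 3, a vector $c$ and a $\delta>0$ such that $\mathbb P(c^{\mathsf T}\hat H_nc\le c^{\mathsf T}\hat V_nc-\delta)\to1$.

For one effect, we can also give the largest possible gain at every $\kappa$.

**Theorem 4.** Assume Conditions 1–3, with $d=1$ and all $e_{[m]q}=1/Q$. Put
$$\gamma=\frac{(\kappa-Q+1)_+^2}{Q(\kappa^2+Q-1)}.$$
Every conservative estimator satisfies $\mathbb P\{\hat H_n\ge(1-\gamma)\hat V_n-\delta\}\to1$ for all $\delta>0$. The constant is attained: the estimator
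$$\hat V_n-4Q^{-2}\Big(2\max_q\bar s_q-\sum_q\bar s_q\Big)_+^2$$
is conservative, and its ratio to $\hat V_n$ tends in probability to $1-\gamma$ when all $\eta_i=0$ and the errors are normal with standard deviations $(\kappa,1,\dots,1)$.

Thus the largest relative gain over the class is already achieved by an estimator that uses only the arm variances.

### 4.2 Confidence regions

Write $\mathcal B^\delta$ for the closed $\delta$-neighbourhood of a set $\mathcal B$.

**Theorem 5.** Assume Condition 1.

(a) Suppose Conditions 2 and 3 hold with $\kappa\le\kappa_{\rm reg}$, and $\hat V_n$ tends in $\mathbb P$-probability to a positive definite matrix $V$. Let a valid region and a fixed compact set $\mathcal B$ satisfy
$$\mathbb P\{\sqrt n(\hat{\mathcal C}_n-\hat\tau)\subseteq\mathcal B^\delta\}\to1\quad\text{for every }\delta>0.$$
Then $\operatorname{vol}(\mathcal B)\ge\operatorname{vol}\{x:x^{\mathsf T}V^{-1}x\le\chi_d^2(1-\alpha)\}$.

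(b) Suppose $\kappa>\kappa_{\rm reg}$. Then there is a valid region, always contained in the Wald region, with the following property. For some normal errors satisfying Conditions 2 and 3 and some $\lambda<1$, it lies with probability tending to one in the Wald region shrunk about $\hat\tau$ by the factor $\lambda$.

When $\kappa_{\rm reg}<\kappa\le\kappa_{\rm cov}$, Theorems 3(a) and 5(b) apply to the same populations. There, the data are compatible with constancy of any one contrast, but not of all contrasts together. The covariance estimator cannot be reduced, whereas the critical value can.

### 4.3 Bounded errors

Condition 3 forces Gaussian-type tails. The next result covers bounded errors and permits atoms.

**Theorem 6.** There is an absolute constant $C_0$ with the following property. Let $\mu_1,\dots,\mu_Q$ be laws on $[0,1]$, each dominating $\rho$ times Lebesgue measure.

(a) If $\rho\ge C_0Kd/Q$, they have a coupling under which $GY$ is constant. Consequently, Theorems 3(a) and 5(a) remain true with the assumptions on $\kappa$ replaced by the following one: the errors of each unit are, marginally, a common multiple of centred variables with such laws.

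(b) For every $\mathcal F$ and every $\rho<d/Q$, some such laws have no coupling under which $GY$ is constant.

The critical density floor is therefore $d/Q$, up to a factor $O(K)$. For one constant sum of $Q$ identically distributed variables, Puccetti, Wang and Wang (2013) showed that the floor $3/Q$ suffices. Theorem 6 allows different marginals and many simultaneous constraints.

## 5. Examples

The table gives the critical ratios implied by Theorem 2. For $K=5$, the upper bound comes from a subfamily of four main effects.

| $K$ | One effect | Main effects, $\kappa_{\rm cov}$ | Main effects, $\kappa_{\rm reg}$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 3 | 1 | 1 |
| 3 | 7 | 3 | in $(5/3,3]$ |
| 4 | 15 | 5 | 3 |
| 5 | 31 | 11 | in $(27/5,7]$ |
| 8 | 255 | 69 | 31 |

Take one effect, equal allocation and $\kappa=3$. With one factor, Theorem 4 permits a 20% reduction of the estimated variance. With two or more factors it permits none.

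Next take the main effects of a $2^4$ experiment with normal errors. Let the standard deviation be 4 in four arms whose level vectors form a Hadamard matrix, and 1 in the other twelve. Since $4\le5$, the covariance estimator cannot be improved. Constant main effects would force the four large variances to sum to at most three times the sum of the others, by (S3) below. Here $64>36$, so the construction in Theorem 5(b) shrinks the Wald region.

## 6. Discussion

With two arms, any difference between the centred marginals of a large block gives a positive correction to the Neyman-type variance. With several factors, the correction can vanish on a large nonparametric class. For one effect, or for all main effects, the permitted ratio of slopes grows exponentially with $K$.

The results have three limits. They do not cover binary outcomes, where the correction of Lu (2019) can be positive. Condition 2 excludes within-block effect heterogeneity whose mean is explained by covariates. Finally, the bounds concern uncertainty around $\hat\tau$, so they do not restrict the gain from changing the point estimator by covariate adjustment.

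We leave open the exact value of $\kappa_{\rm reg}$ for general families, and whether the factor $K$ in Theorem 6 is needed.

## Supplementary Material

### S1. Proof of Proposition 1

Fix a block and an arm. Put $r=n_{[m]q}$, centre the outcomes $y$ at their block mean, and let $m_4$ be their fourth moment in the block. In terms of sample averages,
$$s^2_{[m]q}=\frac r{r-1}\big(\overline{y^2}-\bar y^2\big).$$
Convex functions of a sample mean have no larger expectation without replacement than with replacement (Hoeffding, 1963). Hence $\operatorname{var}(s^2_{[m]q})\le8(m_4/r+3m_4/r^2)$. The sample variances are unbiased and independent across blocks. So $\bar s^2_q$ and the entries of $\hat V_n$ have variance $O(L_n/n)$, which proves the first claim.

Theorem 3 of Liu, Ren and Yang (2021) gives the normal limit under Condition 1 and three further assumptions:

- the within-block second moments are uniformly bounded;
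- $\max_{m,\,i\in[m]}\|Y_i-\bar Y_{[m]}\|_2^2=o(n)$;
- $\bar S$ and the sums $\sum_m\pi_{[m]}S_{[m]qq}/e_{[m]q}$ converge.

The second holds because the maximum is at most $\sqrt{nL_n}$. The third holds along subsequences.

For the first, let $v_m=n_{[m]}^{-1}\sum_{i\in[m]}\|Y_i-\bar Y_{[m]}\|_2^2$, and replace $Y_i$ by $\bar Y_{[m]}$ in every block with $v_m>B$. The cited theorem applies to this modified population along subsequences. The part of $\sqrt n(\hat\tau-\tau)$ that has been removed is independent of the rest. Its second moment is at most a constant times
$$\sum_{m:\,v_m>B}\pi_{[m]}v_m\le L_n/B.$$
Letting $B\to\infty$ proves the second claim. ∎

### S2. Proof of Theorem 1

Statement 2 implies statement 1 by taking normal laws.

Assume statement 1. Multilinear interpolation between the vertices, in the variables $\sigma_q^2$, gives a continuous map $\sigma\mapsto\Sigma(\sigma)\in\mathcal S$ on $\prod_q[a_q,b_q]$ with $\Sigma(\sigma)_{qq}=\sigma_q^2$. Let $\Omega(\sigma)$ be the corresponding correlation matrix. Write $\mu_q$ as the law of $T_q(\xi)$. We may assume $ET_q(\xi)=0$, and we choose a Borel version of $T_q'$ with values in $[a_q,b_q]$.

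Fix an integer $J$. Starting from $X_0=0\in\mathbb R^Q$, define recursively
$$\sigma_{jq}=E_\xi\,T_q'\big(X_{jq}+\sqrt{1-j/J}\,\xi\big)\in[a_q,b_q],\qquad X_{j}=X_{j-1}+J^{-1/2}\xi_j.$$
Here, given the past $\mathcal G_{j-1}$, the vector $\xi_j$ has law $N(0,\Omega(\sigma_{j-1}))$.

Each coordinate $\xi_{jq}$ is standard normal and independent of $\mathcal G_{j-1}$. Therefore $X_{Jq}$ has conditional law $N(X_{jq},1-j/J)$ given $\mathcal G_j$. It follows that $Y_q=T_q(X_{Jq})$ has law $\mu_q$, and that $\sigma_{jq}=E\{T_q'(X_{Jq})\mid\mathcal G_j\}$ is a martingale in $j$.

Put
$$M_{jq}=E(Y_q\mid\mathcal G_j)=E_\xi\,T_q\big(X_{jq}+\sqrt{1-j/J}\,\xi\big),$$
$$r_{jq}=M_{jq}-M_{j-1,q}-J^{-1/2}\sigma_{j-1,q}\,\xi_{jq}.$$
Given $\mathcal G_{j-1}$, the remainder $r_{jq}$ is a mean-zero Lipschitz function of $\xi_{jq}$. Its derivative is $J^{-1/2}(\sigma_{jq}-\sigma_{j-1,q})$ almost everywhere. The Gaussian Poincaré inequality $\operatorname{var}h(\xi)\le Eh'(\xi)^2$ and orthogonality of martingale increments give
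$$E\Big(\sum_{j=1}^Jr_{jq}\Big)^2\le\frac1J\sum_{j=1}^JE(\sigma_{jq}-\sigma_{j-1,q})^2\le\frac{(b_q-a_q)^2}J.$$

Thus $Y$ is within $O(J^{-1/2})$ in $L^2$ of $J^{-1/2}\sum_j\operatorname{diag}(\sigma_{j-1})\xi_j$. The covariance matrix of this sum is $J^{-1}\sum_jE\Sigma(\sigma_{j-1})$, which lies in $\mathcal S$ by convexity. So the distance from $\operatorname{cov}(Y)$ to $\mathcal S$ tends to zero as $J\to\infty$.

The couplings of $\mu_1,\dots,\mu_Q$ form a weakly compact set. The covariance matrix is continuous on this set, because fixed marginals make $\|Y\|_2^2$ uniformly integrable. Any limit point is the required coupling. ∎

### S3. Proofs of Theorem 2 and Corollary 1

**Part (a).** A positive semidefinite matrix is a Gram matrix. Vectors with prescribed lengths can be arranged to sum to zero unless the longest exceeds all the others together. In that case the shortest possible sum has length equal to the excess. This gives the classical formula
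$$\min\{u^{\mathsf T}\Sigma u:\ \Sigma\succeq0,\ \Sigma_{qq}=\sigma_q^2\}=\Big(2\max_q|u_q|\sigma_q-\sum_q|u_q|\sigma_q\Big)_+^2.\tag{S1}$$
The right side vanishes for all $\sigma\in[1,\kappa]^Q$ exactly when $\kappa\|u\|_\infty\le\|u\|_1-\|u\|_\infty$. Take $u=G^{\mathsf T}c$ and minimize over unit vectors $c$.

**A dual formula.** Let $\Pi=G^{\mathsf T}G/Q$ be the orthogonal projection onto the row space of $G$. All its diagonal entries equal $\beta=d/Q$. The dual cone of $\mathcal K(G)$ is
$$\mathcal W=\Big\{w:\ \sum_qw_qy_q^2\ge0\text{ for all }y\in\ker G\Big\}.$$
Write $w=w^+-w^-$ for the positive and negative parts. The minimum of $w^{\mathsf T}v$ over $v\in[1,\kappa^2]^Q$ is $\sum w_q^+-\kappa^2\sum w^-_q$. Hence
$$\kappa_{\rm reg}^2=\min\Big\{\sum_qw_q^+:\ w\in\mathcal W,\ \sum_qw_q^-=1\Big\}.\tag{S2}$$
The feasible set is nonempty by (S3) below, and the minimum is attained by compactness.

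**Part (b), lower bound.** Let $w$ attain (S2), and put $A_\pm=\operatorname{diag}(w^\pm)^{1/2}$. Then $A_+A_-=0$, and the Frobenius norms are $\|A_-\|_F=1$ and $\|A_+\|_F=\kappa_{\rm reg}$.

Since $\|A_-y\|_2\le\|A_+y\|_2$ on $\ker G$, there is a matrix $R$ of operator norm at most one with
$$RA_+(I-\Pi)=A_-(I-\Pi).$$
Multiply on the right by $A_-$ and take traces:
$$1-\beta=-\operatorname{tr}(RA_+\Pi A_-)\le\|RA_+\Pi\|_F\|A_-\Pi\|_F\le\|A_+\Pi\|_F\|A_-\Pi\|_F=\beta\kappa_{\rm reg}.$$
Thus $\kappa_{\rm reg}\ge Q/d-1$.

**Part (b), upper bound.** Let $\mathcal N$ be a set of $k<Q$ arms, and suppose the principal submatrix $\Pi_{\mathcal N\mathcal N}$ has smallest eigenvalue $\lambda>0$. The corresponding submatrix of $I-\Pi$ has norm $1-\lambda$. So every $y\in\ker G$ satisfies $\sum_{q\in\mathcal N}y_q^2\le(1-\lambda)\|y\|_2^2$, that is,
$$\lambda\sum_{q\in\mathcal N}y_q^2\le(1-\lambda)\sum_{q\notin\mathcal N}y_q^2.\tag{S3}$$
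By (S2), $\kappa_{\rm reg}^2\le(1/\lambda-1)(Q/k-1)$. Since $(x-1)(y-1)\le(\sqrt{xy}-1)^2$, we obtain
$$\kappa_{\rm reg}+1\le\sqrt{Q/(k\lambda)}.\tag{S4}$$

If $d\le25$, take $k=1$ and $\lambda=\beta$. The right side of (S4) is then $Q/\sqrt d\le5Q/d$.

For $d>25$ we use restricted invertibility (Spielman and Srivastava, 2012). For a rank-$d$ orthogonal projection on $\mathbb R^Q$ and $1\le k<d$, it provides a $k\times k$ principal submatrix with $\lambda\ge(1-\sqrt{k/d})^2d/Q$. Take $k=\lceil d/4\rceil$, so that $x=\sqrt{k/d}\in[0.5,0.54]$. The right side of (S4) is at most $Q/\{dx(1-x)\}\le5Q/d$.

**Part (b), equality.** If $G$ has $d$ orthogonal columns, then (S4) applies with $k=d$ and $\lambda=\beta$, and gives equality.

Conversely, suppose $\kappa_{\rm reg}=1/\beta-1$. Both inequalities in the proof of the lower bound are then equalities. It follows that
$$RA_+\Pi=-\kappa_{\rm reg}A_-\Pi,\qquad \Pi A_+(I-R^{\mathsf T}R)A_+\Pi=0.$$
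Combining these with the definition of $R$ gives
$$RA_+=A_-(I-\Pi/\beta),\qquad\Pi A_+^2\Pi=\kappa_{\rm reg}^2\,\Pi A_-^2\Pi.\tag{S5}$$

Let $u_q$ be column $q$ of $\Pi$, so that $u_q^{\mathsf T}u_j=\Pi_{qj}$. Put $\mathcal N=\{q:w_q<0\}$, and let $\mathcal E$ be the span of $\{u_q:q\in\mathcal N\}$.

- If $w_j>0$, the second identity in (S5) gives $u_j\in\mathcal E$.
- If $w_j\le0$, column $j$ of the first identity gives $\Pi_{qj}=0$ for all $q\in\mathcal N\setminus\{j\}$.

Hence the $u_q$ with $q\in\mathcal N$ are orthogonal, and every $u_j$ lies in $\mathcal E$ or in $\mathcal E^\perp$.

Join two arms $q,j$ when $\Pi_{qj}\ne0$. Different components of this graph span orthogonal subspaces. A component $\Gamma$ that meets $\mathcal N$ has all its vectors in $\mathcal E$, so $\{u_q:q\in\mathcal N\cap\Gamma\}$ is an orthogonal basis of its span.

Sign changes of the factors act transitively on the arms and preserve $\Pi$. Therefore every component contains an orthogonal basis of its own span. The union of these bases consists of $d$ orthogonal columns of $\Pi$, and the same columns of $G$ are orthogonal.

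**Part (c).** The vectors $g_f$ with $f\notin\mathcal F$ span $\ker G$. Suppose $h$ is not a symmetric difference of two such sets. Then $h\neq\emptyset$ and $\sum_qg_{h,q}y_q^2=0$ on $\ker G$. Taking $w$ proportional to $g_h$ in (S2) gives $\kappa_{\rm reg}=1$.

Suppose instead that every $h$ equals some $f\triangle f'$ with $f,f'\notin\mathcal F$. The entrywise squares of $(g_f\pm g_{f'})/\sqrt2$ are $\mathbf 1\pm g_h$, so these vectors lie in $\mathcal K(G)$. Their convex hull is a neighbourhood of $\mathbf 1$, and $\kappa_{\rm reg}>1$. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 2(a).

For main effects, $\|G^{\mathsf T}c\|_\infty=\|c\|_1$. The function $\|G^{\mathsf T}c\|_1$ is convex and invariant under permutations and sign changes of $c$. On $\|c\|_1=1$ it is therefore smallest at $c=\mathbf 1/K$, where it equals
$$K^{-1}\sum_{j=0}^K\binom Kj|K-2j|=2\binom{K-1}{\lfloor(K-1)/2\rfloor}.$$
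Stirling's formula gives the asymptotics of $\kappa_{\rm cov}$.

The columns of $G$ are all the sign vectors, so $K$ orthogonal columns are exactly a Hadamard matrix. Paley's construction gives Hadamard matrices of order $p+1$ for primes $p\equiv3\pmod 4$. By the prime number theorem for progressions, there are such orders $K'\le K$ with $K'/K\to1$. Dropping effects cannot decrease $\kappa_{\rm reg}$, so $Q/K-1\le\kappa_{\rm reg}\le Q/K'-1$. This proves (b).

For (c), a set $h$ that is empty or has more than $r$ elements equals $h\triangle\emptyset$. Any other $h$ must be written as a symmetric difference of two sets with more than $r$ elements each. Taking complements shows that this is possible exactly when $|h|\le2(K-r-1)$. The condition in Theorem 2(c) is therefore $r\le2(K-r-1)$. ∎

### S4. Proofs of Theorems 3–5

A *twin* of the population in Condition 2 replaces the $\varepsilon_i$ by independent vectors $\varepsilon_i^*$ with the same one-dimensional marginals. Stars denote quantities computed for the twin. The original population is a twin of itself.

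**Lemma 1.** Under Conditions 1 and 2, every twin has the following properties.

(i) The observed data have the same law under $\mathbb P^*$ as under $\mathbb P$.

(ii) The differences $\hat V_n-V_n^*$, $\bar s_q^2-\bar S^*_{qq}$ and $\bar S^*-E\bar S^*$ tend to zero in $\mathbb P^*$-probability. Also, $E\bar S^*=t_n\mathbf 1\mathbf 1^{\mathsf T}+n^{-1}\sum_i\operatorname{cov}(\varepsilon_i^*)$ for some $t_n\ge0$.

(iii) Every conservative estimator satisfies $\mathbb P^*(\hat H_n\succeq V_n^*-D_n^*-\delta I)\to1$ for all $\delta>0$.

(iv) Suppose $\hat V_n$ tends in probability to a positive definite $V$. Then every valid region satisfies $\liminf\mathbb P^*(\tau^*\in\hat{\mathcal C}_n)\ge1-\alpha$. If also $D_n^*=0$, then $\sqrt n(\hat\tau-\tau^*)\to N(0,V)$ under $\mathbb P^*$.

*Proof.* Given the assignment, the observed outcomes are independent and their laws depend only on the marginals. This proves (i).

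A limit statement that holds along every regular sequence holds uniformly over populations with $L_n\le B$, as one sees by choosing a nearly worst population for each $n$. This applies to conservativeness and to Proposition 1. For the normal limit in Proposition 1, apply it to the bounded Lipschitz distance from $N(0,V_n-D_n)$. In the same way, validity is uniform over populations with $L_n\le B$ and $\lambda_{\min}(V_n)\ge1/B$.

Condition 2 bounds $EL_n^*$, so $\mathbb P^*(L_n^*>B)=O(1/B)$. Condition on the twin, let $n\to\infty$, and then let $B\to\infty$. This gives (iii) and the first two limits in (ii). It also gives (iv), because there $V_n^*\to V$ in probability.

It remains to treat $\bar S^*$. With $y_i=\eta_i\mathbf 1+\varepsilon_i^*$, we have $\bar S^*=n^{-1}\sum_{i,j}A_{ij}y_iy_j^{\mathsf T}$. Here $A_{ii}=1$, $A_{ij}=-1/(n_{[m]}-1)$ for distinct units of block $m$, and $A_{ij}=0$ otherwise. This gives the stated mean, with $t_n$ the pooled within-block variance of the $\eta_i$. The absolute row sums of $A$ equal 2. The Efron–Stein inequality therefore bounds the variance of each entry of $\bar S^*$ by a constant times $n^{-2}\sum_iE\|y_i\|_2^4=O(1/n)$. ∎

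**Lemma 2.** If $v\notin\mathcal K(C)$, there is a vector $w$ with $w^{\mathsf T}v>0$ such that $\sum_qw_q\Sigma_{qq}\le\operatorname{tr}(C\Sigma C^{\mathsf T})$ for all $\Sigma\succeq0$.

*Proof.* Separation gives $w$ with $w^{\mathsf T}v>0$ and $\sum_qw_qy_q^2\le0$ on $\ker C$. Decrease all $w_q$ slightly, so that the last inequality is strict for $y\ne0$. Then $\|Cy\|_2^2$ is bounded away from zero on the compact set $\{y:\|y\|_2=1,\ \sum_qw_qy_q^2\ge0\}$. After multiplying $w$ by a small positive constant, we have $\operatorname{diag}(w)\preceq C^{\mathsf T}C$. ∎

**A common construction.** Suppose $\kappa>\kappa(C)$. Choose $v\in[1,\kappa^2]^Q\setminus\mathcal K(C)$, take $w$ from Lemma 2, and put
$$\Delta_n=4Q^{-2}\Big(\sum_qw_q\bar S_{qq}\Big)_+,\qquad\hat\Delta_n=4Q^{-2}\Big(\sum_qw_q\bar s_q^2\Big)_+.$$
Then $\Delta_n\le4Q^{-2}\operatorname{tr}(C\bar SC^{\mathsf T})$, and $\hat\Delta_n-\Delta_n\to0$ in probability along regular sequences.

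By the *normal example* we mean $\eta_i=0$ and $\varepsilon_i\sim N(0,\operatorname{diag}v)$. It satisfies Conditions 2 and 3. By Lemma 1(ii), in this example $\hat\Delta_n\to4Q^{-2}w^{\mathsf T}v>0$. Also, $\operatorname{tr}\hat V_n$ is below a fixed constant with probability tending to one.

**Proof of Theorem 3.** (a) Fix $c\ne0$. Since $\kappa\le\kappa(c^{\mathsf T}G)$, Theorem 1 applies with $\mathcal S=\{\Sigma\succeq0:c^{\mathsf T}G\Sigma=0\}$. It yields a twin with $c^{\mathsf T}G\varepsilon^*_i=0$ almost surely for every $i$. Because $G\mathbf 1=0$, we have $c^{\mathsf T}D_n^*c=0$.

Lemma 1(ii) and (iii) give the claim under $\mathbb P^*$. The event depends only on the observed data, so Lemma 1(i) gives it under $\mathbb P$.

(b) Choose a unit vector $c$ with $\kappa>\kappa(c^{\mathsf T}G)$, and use the construction with $C=c^{\mathsf T}G$. Then $\Delta_n\le c^{\mathsf T}D_nc$. Define
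$$\hat H_n=\hat V_n-\tfrac12\hat\Delta_ncc^{\mathsf T}+\operatorname{tr}(\hat V_n)(I-cc^{\mathsf T}).$$
Write $x=tc+z$ with $z\perp c$. Since $0\preceq D_n\preceq V_n$,
$$x^{\mathsf T}D_nx\ge\tfrac12t^2c^{\mathsf T}D_nc-z^{\mathsf T}D_nz\ge\tfrac12t^2\Delta_n-\operatorname{tr}(V_n)\|z\|_2^2.$$
By Proposition 1, $\hat H_n$ is therefore conservative. In the normal example, $c^{\mathsf T}(\hat V_n-\hat H_n)c=\hat\Delta_n/2$ has a positive limit. ∎

**Proof of Theorem 4.** Let $g^{\mathsf T}$ be the single row of $G$. For $\sigma\in[1,\kappa]^Q$ with largest entry $x$,
$$\frac{(2x-\sum_q\sigma_q)_+^2}{\sum_q\sigma_q^2}\le\frac{(x-Q+1)_+^2}{x^2+Q-1}\le Q\gamma,$$
because the middle expression is nondecreasing in $x$. By (S1), Theorem 1 applies to the convex cone
$$\mathcal S=\{\Sigma\succeq0:\ g^{\mathsf T}\Sigma g\le Q\gamma\operatorname{tr}\Sigma\}.$$
Choose a twin with every $\operatorname{cov}(\varepsilon_i^*)$ in $\mathcal S$. This cone contains $\mathbf 1\mathbf 1^{\mathsf T}$, so it contains $E\bar S^*$.

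Now $V_n^*=4Q^{-1}\operatorname{tr}\bar S^*$ and $D_n^*=4Q^{-2}g^{\mathsf T}\bar S^*g$. Lemma 1(ii) gives $D_n^*\le\gamma V_n^*+o_p(1)$, and the lower bound follows from Lemma 1(i)–(iii).

The displayed estimator is conservative by Proposition 1 and by (S1) applied to $\bar S$. Its limit in the stated example follows from Lemma 1(ii). ∎

**Proof of Theorem 5.** (a) Theorem 1 gives a twin with $G\varepsilon_i^*=0$ for every $i$, so $D_n^*=0$. By Lemma 1(i) and (iv), for every $\delta>0$,
$$1-\alpha\le\limsup_n\mathbb P^*\{\sqrt n(\tau^*-\hat\tau)\in\mathcal B^\delta\}\le P\{N(0,V)\in\mathcal B^\delta\}.$$
Letting $\delta\downarrow0$ shows that $\mathcal B$ has $N(0,V)$-probability at least $1-\alpha$. Among such sets, a superlevel set of the density has the least volume, and this is the stated ellipsoid.

(b) Use the construction with $C=G$, so that $\Delta_n\le\operatorname{tr}D_n$. For $0\le t\le1/2$, let $k(t)$ be the $1-\alpha$ quantile of $\chi^2_{d-1}+(1-t)\chi_1^2$, with independent terms. This function is continuous and strictly decreasing. In the Wald region, replace $\chi_d^2(1-\alpha)=k(0)$ by $k(\hat t)$, where
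$$\hat t=\min\{1/2,\ \hat\Delta_n/\operatorname{tr}\hat V_n\}$$
and $0/0=0$.

To check validity, pass to a subsequence on which $V_n$, $D_n$ and $\Delta_n$ converge, to a positive definite $V$ and to $D$ and $\Delta$. The Wald statistic converges in law to $\sum_j(1-\lambda_j)\xi_j^2$. Here the $\xi_j$ are independent standard normals, and the $\lambda_j\in[0,1]$ are the eigenvalues of $V^{-1}D$.

Since $D\preceq(\max_j\lambda_j)V$, we have $\max_j\lambda_j\ge\operatorname{tr}D/\operatorname{tr}V\ge t$, where $t$ is the limit of $\hat t$. The limiting statistic is thus stochastically at most $\chi^2_{d-1}+(1-t)\chi^2_1$. This proves validity.

In the normal example, $\hat t$ exceeds a positive constant with probability tending to one, which gives the strict shrinkage. ∎

### S5. Proof of Theorem 6

Let $p_q\in[\rho/2,1-\rho/2]$ be the mean of $\mu_q$. Keep $\Pi$ and $\beta$ as in S3, and put
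$$\mathcal P=\{y\in[0,1]^Q:\ \Pi(y-p)=0\}.$$
A coupling makes $GY$ constant exactly when it is supported on $\mathcal P$.

**Part (a).** Put $\omega=\rho/16$ and $\ell=\log(4Q)\le3K$, so that $\beta\ell/\omega\le48/C_0$. In this proof, $o(\cdot)$ refers to $C_0\to\infty$, uniformly in all other quantities.

*Step 1: duality.* The tuples of marginals of laws on $\mathcal P$ form a weakly compact convex set. Suppose $(\mu_q)$ lies outside it. Separation gives continuous functions $\phi_q$ with
$$\sum_q\phi_q(y_q)>\sum_q\int\phi_q\,d\mu_q\qquad\text{for all }y\in\mathcal P.\tag{S6}$$
Let $p'=(p-\omega\mathbf 1/2)/(1-\omega)$, which lies in $(0,1)^Q$. The concave function
$$\lambda\mapsto\sum_q\min_{0\le t\le1}\{\phi_q(t)-\lambda_q(t-p_q')\}$$
tends to $-\infty$ as $\|\lambda\|_2\to\infty$. It therefore has a maximizer $\lambda$ on the range of $\Pi$. Subtracting $\lambda_qt$ and a constant from each $\phi_q$ preserves (S6). So we may assume that the maximizer is 0 and that every $\phi_q$ has minimum 0.

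Let $a_q\le b_q$ be the smallest and largest zeros of $\phi_q$. The superdifferential of the concave function at 0 is $\prod_q[p'_q-b_q,\,p'_q-a_q]$. By optimality it meets $\ker\Pi$. Hence some $y^\circ\in\prod_q[a_q,b_q]$ satisfies $\Pi(y^\circ-p')=0$.

*Step 2: rounding.* We use the theorem of Banaszczyk (1998): if a symmetric convex body has standard Gaussian measure at least $1/2$, then any vectors of norm at most one have a signed sum in five times that body.

In the range of $\Pi$, the body $\{x:\|x\|_\infty\le\sqrt{2\beta\ell}\}$ has Gaussian measure at least $1-2Qe^{-\ell}=1/2$. The columns $u_q$ of $\Pi$ have norm $\sqrt\beta$. So every subfamily of the vectors $(b_q-a_q)u_q$ has a signed sum of sup norm at most $5\beta\sqrt{2\ell}$.

Now round as in Lovász, Spencer and Vesztergombi (1986). Write $y_q^\circ=a_q+t_q(b_q-a_q)$ with $t_q\in[0,1]$, and suppose first that the $t_q$ are dyadic. Remove the last binary digit, in position $j$, by adding $\pm2^{-j}$ with the signs just found, and repeat. Summing the errors, and passing to a limit for general $t_q$, gives $z\in\prod_q\{a_q,b_q\}$ with
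$$\|\Pi(z-y^\circ)\|_\infty\le5\beta\sqrt{2\ell}=o(\omega).$$

*Step 3: two random sets of arms.* Independently place each arm in $S_1$, in $S_2$ or in neither, with probabilities $\omega/2$, $\omega/2$ and $1-\omega$.

We have $|\Pi_{qj}|\le\beta$ and $\sum_j\Pi_{qj}^2=\beta$. Let $\zeta$ have independent centred coordinates, bounded by 1 and with variances at most $\omega$. Bernstein's maximal inequality gives
$$E\|\Pi\zeta\|_\infty\le\sqrt{2\omega\beta\ell}+\beta\ell=o(\omega).\tag{S7}$$

Take $\zeta_q$ to be an independent random sign times the indicator of $q\in S_k$. Let suprema run over $v$ in the range of $\Pi$ with $\|v\|_1\le1$. Symmetrization and the contraction principle, used as in Talagrand (1990), give
$$E\sup_v\Big|\sum_{q\in S_k}|v_q|-\frac\omega2\|v\|_1\Big|\le4E\sup_v|\zeta^{\mathsf T}v|\le4E\|\Pi\zeta\|_\infty=o(\omega).$$

Let $x$ equal $1/2$ on $S_1\cup S_2$ and equal $z$ elsewhere. Then $Ex=(1-\omega)z+\omega\mathbf 1/2$, so
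$$e:=\Pi(x-p)=(1-\omega)\Pi(z-y^\circ)+\Pi(x-Ex).$$
By Step 2 and (S7), $E\|e\|_\infty=o(\omega)$.

Fix $C_0$ large enough. By Markov's inequality, with probability at least $1/2$,
$$\|e\|_\infty\le\frac\omega{16},\qquad\frac\omega4\|v\|_1\le\sum_{q\in S_k}|v_q|\le\frac{3\omega}4\|v\|_1\tag{S8}$$
for $k=1,2$ and every $v$ in the range of $\Pi$. Condition on this event.

*Step 4: exact correction.* Let $\mathcal Z_k$ be the set of vectors $\Pi t$ with $\|t\|_\infty\le1$ and $t$ supported on $S_k$. Its support function on the range of $\Pi$ is $\sum_{q\in S_k}|v_q|$. Thus (S8) implies
$$\mathcal Z_1\subseteq3\mathcal Z_2,\qquad\mathcal Z_2\subseteq3\mathcal Z_1,\qquad e\in\tfrac14\mathcal Z_1.$$

Let $U^{(1)}$ and $U^{(2)}$ be independent. The coordinates of $U^{(k)}$ are independent and uniform on $[-1/16,1/16]$ on $S_k$, and zero elsewhere. By the inclusions above, there are vectors $t^{(k)}$ supported on $S_k$, with $\|t^{(k)}\|_\infty\le7/16$, such that
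$$\Pi t^{(1)}=e+\Pi U^{(2)},\qquad\Pi t^{(2)}=\Pi U^{(1)}.$$
Among these take the vectors of least Euclidean norm, so that $t^{(k)}$ does not depend on $U^{(k)}$. Then
$$Y=x+U^{(1)}+U^{(2)}-t^{(1)}-t^{(2)}$$
belongs to $\mathcal P$.

If $q\notin S_1\cup S_2$, then $\phi_q(Y_q)=\phi_q(z_q)=0$. If $q\in S_k$, then $Y_q$ has density at most 8 given the two sets, because of the independent summand $U_q^{(k)}$. Given (S8), the probability that $q\in S_1\cup S_2$ is at most $2\omega$. Since $\phi_q\ge0$ and $16\omega=\rho$,
$$E\phi_q(Y_q)\le16\omega\int_0^1\phi_q(t)\,dt\le\int\phi_q\,d\mu_q.$$
Summing over $q$ contradicts (S6), so the coupling exists.

This coupling supplies a twin with $D_n^*=0$, which is all that the proofs of Theorems 3(a) and 5(a) require.

**Part (b).** Let
$$\mu_q=(1-\rho)\operatorname{Bernoulli}(r_q)+\rho\operatorname{Uniform}[0,1].$$
As the $r_q$ vary, $\Pi p$ covers a relatively open subset of the $d$-dimensional range of $\Pi$. Choose them so that $\Pi p$ avoids the images of the finitely many faces of the cube of dimension less than $d$.

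Every point of $\mathcal P$ then has at least $d$ coordinates in $(0,1)$. Under any coupling, the expected number of such coordinates is $\rho Q<d$. Hence no coupling is supported on $\mathcal P$. ∎
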